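# Gradient Search without Anchors: Private Cards Dampen Oscillation in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simple gradient search oscillates around mixed solutions of zero-sum games, and Dahl (2002) introduced lagging anchors to stop this. Yet in his experiments on poker with a continuum of cards, gradient search seemed to converge with no anchor. We show that the deck can take over the anchor's job. If just one player is nearly indifferent with only few of his cards, simultaneous projected gradient search with a small constant step size converges from every start, for both players. If both have this property, the duality gap of the $k$-th iterate is $O(k^{-2})$. In the poker game only the bettor has it. There we prove that the gap is $O(k^{-3/2})$ for a natural class of starts, and that this exponent is exact. The best general guarantee, which requires both optimism and anchoring, is $O(k^{-1})$.

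**Keywords:** two-player zero-sum game, gradient search, last-iterate convergence, poker, imperfect information

## 1. Introduction

The purpose of this article is to explain an observation made by Dahl (2002). His lagging anchor algorithm was designed because simultaneous projected gradient search, which he calls *the basic algorithm*, fails even for matching pennies. As a baseline he ran the basic algorithm on von Neumann's poker game, in which the cards are real numbers. The players oscillated, but the oscillation appeared to die out by itself.

Dahl relates this to Selten's (1991) theorem that regular pure solutions of matrix games attract gradient search. That theorem does not cover the poker game. The game is infinite, and at its solution the second player is indifferent with 60% of his cards. We therefore ask: *can a continuum of private cards replace the anchor, and if so, how fast does the oscillation decay?*

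We answer this for exact gradients and lookup-table players. A continuum of cards held by one player can stabilize both. In the poker game the second player converges to a mixed strategy, so purity of the limit is not the explanation. The worst-case rate is $k^{-3/2}$, which is faster than the guarantees known for the algorithms designed to repair gradient search.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the general convergence results. Section 5 treats the poker game and contains the main results, Propositions 5 and 6. Section 6 applies the theory to perturbed matrix games, and Section 7 concludes. The proofs are in the Appendix.

## 2. Related work

### 2.1. Human learning in games

Crawford (1974) and Selten (1991) showed that gradient-like rules are unstable at mixed solutions; see also Bailey and Piliouras (2018). Harsanyi (1973) showed that private payoff shocks turn mixed equilibria into pure ones. The idea that such shocks can also stabilize learning goes back to Fudenberg and Kreps (1993), and was developed by Hofbauer and Sandholm (2002) and Ely and Sandholm (2005). That work concerns best responses, tempered by averaging over the history or by continuous time. Our players take simultaneous gradient steps of fixed size.

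### 2.2. Machine learning in games

Guarantees for the last iterate are usually obtained by changing the algorithm. In smooth monotone games, optimistic gradient search has gap $O(k^{-1/2})$ (Golowich, Pattathil, & Daskalakis, 2020; Cai, Oikonomou, & Zheng, 2022). So does gradient search anchored to its starting point (Cai & Zheng, 2026). Combining the two devices gives $O(k^{-1})$, which is optimal over that class (Cai & Zheng, 2023). This is the best guarantee we know of that applies to the poker game. Our faster rates use the structure of the deck.

Exponential rates are known for finite-dimensional bilinear games, with optimism (Wei et al., 2021) and, without constraints, with lagging anchors (Zheng et al., 2024). They depend on condition numbers and give nothing for a continuum of cards. Alternating the updates does not by itself make the last iterate converge (Nan et al., 2026).

Curvature is known to help. It speeds up averaged play (Abernethy et al., 2018), and a strongly concave payoff for one player can stabilize both (Du & Hu, 2019; Abe et al., 2025). Our payoffs are affine in each strategy. Goykhman (2018) and Schulze (2023) study learning in von Neumann's poker numerically, with other algorithms.

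### 2.3. Bang-bang control

Condition (3) below is the margin condition of classification (Mammen & Tsybakov, 1999) and of bang-bang control (Deckelnick & Hinze, 2012), where Lemma 1 is standard. The closest convergence result is that of Preininger and Vuong (2018), who obtain rates for gradient projection under a condition of this kind. They have a single decision maker, so the rotation caused by an opponent is absent.

## 3. Player representation and evaluation

Blue and Red receive independent private cards $x$ and $y$. Blue's strategy $v\in V$ is a measurable map from his cards to a compact convex set $P$ in a Euclidean space, typically a set of action probabilities. Red's strategy $w\in W$ maps his cards to such a set $Q$. Both sets have diameter at most $R$. Inner products and the norm $\|\cdot\|$ are those of $L^2$ under the card distributions, and $\|\cdot\|_1$ is the $L^1$ norm. Blue's expected payoff is

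$$E(v,w)=\langle\beta,v\rangle+\langle v,\mathbf Mw\rangle-\langle\rho,w\rangle,\qquad (\mathbf Mw)(x)=\mathbb E_y\,M(x,y)w(y),\tag{1}$$

where $\beta,\rho\in L^2$ and the measurable matrices $M(x,y)$ have norm at most $L$. The sets $V,W$ are convex and weakly compact, so a minimax solution exists.

Following Dahl, we evaluate Blue by $Geq(v)=\min_wE(v,w)$. Blue's *shortfall* is the value of the game minus $Geq(v)$. Red's shortfall is $\max_vE(v,w)$ minus the value. Their sum is the *gap* of $z=(v,w)$.

## 4. The basic algorithm

The players' gradients are $g=\beta+\mathbf Mw$ and $h=\rho-\mathbf M^\top v$. With step size $\alpha>0$, the basic algorithm is

$$v_{k+1}=C_V(v_k+\alpha g_k),\qquad w_{k+1}=C_W(w_k+\alpha h_k).\tag{2}$$

The convex projections $C_V,C_W$ act card by card.

### 4.1. Matrix games

We first record a variant of the instability results of Section 2.1. It shows that gradual convergence never occurs in a finite game.

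**Proposition 1.** *Suppose the decks are finite and $P,Q$ are polytopes. If a run of (2) converges, it is constant from some step on.*

### 4.2. Games with a continuum of cards

Let $z^*=(v^*,w^*)$ be a solution, with gradients $g^*,h^*$. The *margin* of Blue's card $x$ is

$$\gamma(x)=\inf_{\pi\in P,\ \pi\ne v^*(x)}\frac{g^*(x)\cdot(v^*(x)-\pi)}{|v^*(x)-\pi|}.$$

When $P=[0,1]$, this is the absolute difference in payoff between his two actions. We call Blue *$\kappa$-decisive* at $z^*$ if

$$\Pr\{\gamma(x)\le s\}\le\kappa s\qquad\text{for all }s>0.\tag{3}$$

The definition for Red is the same. A decisive player may have cards with arbitrarily small margin.

**Proposition 2.** *Let Blue be $\kappa$-decisive at some solution $z^*$, and let $4\alpha\kappa RL^2<1$. From every start, $v_k\to v^*$ in norm, $w_k$ converges weakly to a minimax strategy, and $\sum_k\mathrm{gap}(z_k)^2<\infty$.*

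Nothing is assumed about Red. He may have no private information, and his minimax strategies may be mixed and non-unique.

**Proposition 3.** *If in addition Red is decisive at $z^*$, with any constant, then $\mathrm{gap}(z_k)=O(k^{-2})$ and $\|v_k-v^*\|_1+\|w_k-w^*\|_1=O(k^{-1})$, uniformly over all starts.*

These orders are attained already for uniform cards in $[0,1]$ with $P=Q=[0,1]$, $\mathbf M=0$, $\beta(x)=\rho(x)=x-\frac12$ and $v_0=w_0=\frac12$.

## 5. Application to a simplified poker game

The cards are uniform on $[0,1]$. Blue may check, and then the higher card wins one unit. If he bets, Red either folds and loses one unit, or calls, and then the higher card wins two.

### 5.1. Player representation

Let $v(x)$ be the probability of betting and $w(y)$ the probability of calling. The payoff has the form (1) with $\beta(x)=2-2x$, $\rho=0$, and $M(x,y)$ equal to $1$ for $y<x$ and $-3$ for $y>x$. Thus

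$$g(x)=2-2x+\int_0^xw-3\int_x^1w,\qquad h(y)=3\int_0^yv-\int_y^1v,\tag{4}$$

and the projections clip each probability to $[0,1]$.

Put $x_1=1/10$, $x_2=7/10$ and $I=(x_1,x_2)$. Blue's solution $v^*$ bets exactly outside $I$. Red's pure solution $w^\dagger$ calls exactly above $2/5$, and the value is $1/10$ (von Neumann & Morgenstern, 1953). At this solution

$$|g^*(x)|=2\operatorname{dist}(x,\{x_1,x_2\}),\qquad |h^*(y)|=4\operatorname{dist}(y,I).$$

So Blue is 2-decisive, while Red is indifferent throughout $I$. Since $R=1$ and $L=3$, Proposition 2 gives convergence from every start when $\alpha<1/72$. We fix such an $\alpha$.

Let $Z_\Lambda$ be the set of starts for which $v_0,w_0$ are $\Lambda$-Lipschitz and $w_0$ is nondecreasing. It contains all constant starts.

### 5.2. Convergence results

**Proposition 4.** *For every start in $Z_\Lambda$, $w_k$ converges in norm to a minimax strategy $w_\infty$ that is continuous and non-constant on $I$. In particular, $w_\infty$ randomizes on an interval of cards and differs from $w^\dagger$.*

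**Proposition 5.** *There is $C=C(\alpha,\Lambda)$ such that, for every start in $Z_\Lambda$ and every $k\ge1$:*

1. *$v_k(x)=v^*(x)$ whenever $\operatorname{dist}(x,\{x_1,x_2\})\ge C/k$;*
2. *Blue's shortfall is at most $Ck^{-3/2}$;*
3. *Red's shortfall is at most $Ck^{-2}$.*

**Proposition 6.** *For every sufficiently large $\Lambda$, depending on $\alpha$,*

$$\limsup_{k\to\infty}\ k^{3/2}\sup_{z_0\in Z_\Lambda}\Big(\tfrac1{10}-Geq(v_k)\Big)\ \ge\ \tfrac1{500}.$$

The following heuristic, which is not part of the proofs, explains the exponent. At time $t=\alpha k$ Blue still randomizes in two bands of width about $1/t$ around $x_1$ and $x_2$. Let $r$ be Red's excess probability of calling, and let $S=\int r\,dt$ be the shift it causes in Blue's probabilities in these bands. Blue's bluffs are then out of balance with his value bets by about $S/t$, and Red's response gives $\ddot S\approx-3S/t$.

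This is a Bessel oscillator, in which $r$ would decay only like $t^{-1/4}$. However, when $|r|$ is much larger than $1/t$, Blue reconsiders cards he had already settled. Each time such a card returns to probability 0 or 1, the projection removes energy from the oscillation. This holds $r$ at order $1/t$. Then $S$ has order $t^{-1/2}$, and the imbalance that a best-responding Red exploits has order $t^{-3/2}$.

## 6. Application to matrix games with private shocks

Let $M$ be any game matrix with $n\ge2$ rows. Each player privately observes a bonus for each of his actions, which the opponent pays if that action is chosen. The bonuses are independent and square integrable, with densities at most $\varrho$. A player's card is his vector of bonuses.

**Corollary 1.** *If $8\alpha\,n(n-1)\varrho\|M\|^2<1$, the basic algorithm converges in the perturbed game from every start, with gap $O(k^{-2})$.*

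So Harsanyi's perturbation removes Crawford's instability in zero-sum games with no change to the learning rule.

## 7. Conclusion

A continuum of private cards can do the work of a lagging anchor, even if only one player holds them. In the poker game the resulting worst-case exponent is exactly $3/2$.

The results concern exact gradients and lookup tables, and do not cover the sampling and neural nets of Dahl's experiments. Proposition 6 is a worst case over starts, and we have not shown that a typical single run attains it. The bound $1/72$ on the step size has not been optimized.

## Appendix

Lemmas are stated where they are first needed. Write $G=(g,h)$, $d_k=z_{k+1}-z_k$ and $K_k=\|d_k\|^2$. We have $G(z)-G(z')=A(z-z')$ with $A$ skew-symmetric and $\|A\|\le L$. Pointwise, $|\mathbf Mw|\le L\|w\|_1$ and $|\mathbf M^\top v|\le L\|v\|_1$. The projection satisfies

$$\alpha\langle G_k,z-z_{k+1}\rangle\le\langle d_k,z-z_{k+1}\rangle\qquad(z\in V\times W),\tag{5}$$

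and this also holds for each player and each card separately. Since $\mathrm{gap}(z)=\max_{z'}\langle G(z),z'-z\rangle$, it follows that

$$\mathrm{gap}(z_{k+1})\le\sqrt2R\,(L+1/\alpha)\|d_k\|.\tag{6}$$

For a solution $z^*$ put $u_k=v_k-v^*$, $D^v_k=\langle g^*,v^*-v_k\rangle\ge0$, $D^w_k=\langle h^*,w^*-w_k\rangle\ge0$ and $D_k=D_k^v+D_k^w$. Taking $z=z^*$ in (5) and using skew-symmetry gives

$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-K_k-2\alpha D_{k+1}+2\alpha\langle G_k-G^*,d_k\rangle.\tag{7}$$

**Proof of Proposition 1:** The limit $z^*$ is a fixed point, hence a solution. The vector $\alpha G_{k-1}-d_{k-1}$ lies in the normal cone at $z_k$ and tends to $\alpha G^*$. A polytope has finitely many normal cones, all closed, so $G^*$ is normal at $z_k$ for large $k$. Then $\langle G_k,z_k-z^*\rangle=\langle G^*,z_k-z^*\rangle=0$.

Near $z^*$ the polytope coincides with a convex cone with apex $z^*$. So for large $k$ we may take $z=z_{k+1}+(z_k-z^*)$ in (5), which gives $\langle d_k,z_k-z^*\rangle\ge0$. Thus $\|z_k-z^*\|$ is eventually nondecreasing. As it tends to zero, it is eventually zero. □

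**Lemma 1.** *If Blue is $\kappa$-decisive at $z^*$, then $\|u_k\|_1^2\le2\kappa R\,D^v_k$.*

**Proof:** We have

$$D^v_k\ge\mathbb E\,\gamma|u_k|=\int_0^\infty\mathbb E\big[|u_k|\,1_{\gamma>s}\big]\,ds\ge\int_0^\infty(\|u_k\|_1-\kappa Rs)_+\,ds=\frac{\|u_k\|_1^2}{2\kappa R}.\qquad\square$$

**Proof of Proposition 2:** As in primal-dual methods (Chambolle & Pock, 2011), we correct the squared distance by a cross term. Let $\chi_k=\langle u_k,\mathbf M(w_k-w^*)\rangle$ and $H_k=\|z_k-z^*\|^2-2\alpha\chi_k$. Since

$$\langle G_k-G^*,d_k\rangle=\chi_{k+1}-\chi_k-\langle u_k+u_{k+1},\mathbf M(w_{k+1}-w_k)\rangle,$$

(7) gives

$$H_{k+1}\le H_k-K_k-2\alpha D_{k+1}+2\alpha L(\|u_k\|_1+\|u_{k+1}\|_1)\|d_k\|.\tag{8}$$

Put $\theta=(4\alpha\kappa RL^2)^{1/2}<1$. By Lemma 1 and Young's inequality, the last term is at most $\theta K_k+\alpha\theta(D_k+D_{k+1})$. So $\Phi_k=H_k+\alpha\theta D_k$ satisfies

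$$\Phi_{k+1}\le\Phi_k-(1-\theta)(K_k+2\alpha D_{k+1}).\tag{9}$$

As $\Phi_k$ is bounded, $K_k$ and $D_k$ are summable. Lemma 1 gives $u_k\to0$, and (6) gives the claim about the gap.

Now replace $w^*$ by any minimax strategy $w'$. Inequality (8) still holds, and its last term is summable by Cauchy–Schwarz. Hence the corresponding $H_k$ converges, and so does $\|w_k-w'\|$. Red's shortfall is weakly lower semicontinuous, so every weak cluster point of $w_k$ is minimax. We finish with Opial's (1967) argument. For two cluster points $w',w''$, the sequence $\langle w_k,w'-w''\rangle$ converges, and this forces $w'=w''$. □

**Proof of Proposition 3:** Constants here do not depend on the start. Let $\sigma_k=\|u_k\|_1+\|w_k-w^*\|_1$. Lemma 1 for both players gives $\sigma_k\le C\sqrt{D_k}$, and hence $|\Phi_k|\le C\sqrt{D_k}$. By (9), $\Phi_k$ decreases to 0 and $\Phi_{k+1}\le\Phi_k-\Phi_{k+1}^2/C$. So $\Phi_k\le C/k$, and

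$$\sum_{j>k/2}D_j\le C/k.\tag{10}$$

Next we show that $D_k$ cannot rise quickly. Let $\varepsilon=L\sigma_k$, so that $|g_k-g^*|\le\varepsilon$. Fix a card of Blue, with increment $\Delta$. By (5), $g_k\cdot\Delta\ge|\Delta|^2/\alpha$, so

$$-g^*\cdot\Delta\le\varepsilon|\Delta|-|\Delta|^2/\alpha\le\alpha\varepsilon^2/4.$$

Testing (5) at $v^*(x)$ shows that either $v_{k+1}(x)=v^*(x)$ or $|\Delta|\ge\alpha(\gamma(x)-\varepsilon)$. If $\gamma(x)\ge2\varepsilon$, both cases give $-g^*\cdot\Delta\le0$. The other cards have probability at most $2\kappa\varepsilon$. Arguing likewise for Red, we get $D_{k+1}\le D_k+CD_k^{3/2}$.

Suppose $D_k>0$ and let $\ell=D_k^{-1/2}$. The last inequality implies $D_{k-i}^{-1/2}\le\ell+Ci$. If $\ell\le k/2$, summing $D_{k-i}$ over $0\le i<\ell$ and using (10) gives $1/\ell\le C/k$. In all cases, therefore, $D_k\le C/k^2$ and $\sigma_k\le C/k$.

Finally, $\mathrm{gap}(z_k)=D_k+\max_z\langle G_k,z-z^*\rangle$. Blue's part of the maximum is at most $R\,\mathbb E(\varepsilon-\gamma)_+\le R\kappa\varepsilon^2$, and Red's is bounded in the same way. □

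**Notation for the poker game.** By (4), $g'=4w-2$ and $h'=4v\ge0$. For a start in $Z_\Lambda$ it follows that $w_k$ is Lipschitz and nondecreasing, $g_k$ is convex and 2-Lipschitz, and $v_k$ is $(\Lambda+2\alpha k)$-Lipschitz. With

$$p=\int_0^{x_1}w,\qquad q=\int_{x_2}^1(1-w),\qquad r=\int_Iw-\tfrac3{10},$$

we have

$$g(x_1)=p+3q-3r,\qquad g(x_2)=p+3q+r.\tag{11}$$

If $w$ is minimax, then $v^*$ is a best response, so $g(x_1)=g(x_2)=0$ and $p=q=r=0$. Conversely, a nondecreasing $w$ with $p=q=r=0$ is minimax: it is a best response to $v^*$, and $v^*$ is a best response to it because $g$ is convex.

**Proof of Proposition 4:** The nondecreasing strategies form a compact subset of $L^2$. So $w_k\to w_\infty$ in norm and at interior continuity points, and $g_k\to g_\infty$ uniformly.

Suppose that $w_\infty$ is constant on $I$, hence equal to $\frac12$ there. Choose $k_0$ with $0<w_k(2/5)<1$ for all $k\ge k_0$. Fix $y\in I$, and let $k_1\ge k_0$ be minimal such that $0<w_k(y)<1$ for all $k>k_1$. From step $k_1$ on neither card is clipped. As $h_k$ is nondecreasing, $|w_k(y)-w_k(2/5)|$ is then nondecreasing in $k$. It tends to zero, so it vanishes for $k\ge k_1$. In particular $0<w_{k_1}(y)<1$, and minimality gives $k_1=k_0$.

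Thus for $k\ge k_0$ the function $w_k$ is constant on $I$, with a value in $(0,1)$. Hence $h_k$ is constant on $I$, so $v_k=0$ on $I$. Since also $v_{k+1}=0$ on $I$, we get $g_k\le0$ there. By (11), $4(p_k+3q_k)=g_k(x_1)+3g_k(x_2)\le0$. So $w_k$ vanishes below $x_1$, which contradicts its continuity.

Therefore the convex function $g_\infty$ is not identically zero on $I$, and so is negative throughout $I$. On any compact subinterval, $v_k$ eventually vanishes. From then on $h_k$ is constant there, and the Lipschitz constant of $w_k$ on the subinterval stops growing. So $w_\infty$ is continuous on $I$. □

**Lemma 2.** *If $\|u_j\|_1\le\sigma$ for the $\lceil1/(\alpha\sigma)\rceil$ times $j$ preceding $k$, then $D^w_k\le4\sigma^2$.*

**Proof:** We have $|h_j-h^*|\le3\sigma$. A card at distance at least $\sigma$ from $I$ thus moves toward its value under $w^\dagger$ by at least $\alpha\sigma$ per step until it arrives. The other cards contribute at most $2\int_0^\sigma4s\,ds$. □

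We now set up the proof of Proposition 5. Fix a start in $Z_\Lambda$, with limit $w_\infty$. By Proposition 4 there is $c>0$ such that $w_\infty\le\frac12-c$ on $[0,x_1+c]$ and $w_\infty\ge\frac12+c$ on $[x_2-c,1]$. So for some $a\in(0,1/10)$, every nondecreasing $w$ with $\|w-w_\infty\|\le a$ satisfies

$$g'\le-a\ \text{ on }[0,x_1+a],\qquad g'\ge a\ \text{ on }[x_2-a,1].\tag{12}$$

Let $f_j=|u_j|$ be the probability of Blue's wrong action. Let $\phi_j$ equal $g_j$ on $I$ and $-g_j$ outside, so that $f_{j+1}=\operatorname{clip}(f_j+\alpha\phi_j)$. There are four *flanks* $x_i\pm s$, $0<s\le a$. On each we regard $f_j$ and $\phi_j$ as functions of the *distance* $s$ from $\{x_1,x_2\}$. Under (12) we have $-2\le\phi_j'\le-a$, and so for $s<s'$

$$f_{j+1}(s')-f_{j+1}(s)\le\big(f_j(s')-f_j(s)-\alpha a(s'-s)\big)_+.\tag{13}$$

For any run started in $Z_\Lambda$, call step $j$

- *regular* if $\|w_j-w_\infty\|\le a/2$ and $f_j$ is nonincreasing on each flank;
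- *$\varepsilon$-small* if $K_j\le\varepsilon^3$ and $f_j=f_{j+1}=0$ at all cards of distance at least $\varepsilon$.

Let $U$ be the set of cards of distance less than $\varepsilon$. It has measure $4\varepsilon$. At an $\varepsilon$-small step, $\phi_j\le0$ outside $U$, so $g_j$ has a zero within $\varepsilon$ of each $x_i$. Therefore

$$|g_j(x_i)|\le2\varepsilon,\qquad |g_j|\le4\varepsilon\text{ on }U,\qquad \|u_j\|_1\le4\varepsilon,\qquad|h_j-h^*|\le12\varepsilon.\tag{14}$$

In Lemmas 3–5, $C$ depends only on $a$ and $\alpha$, and $\varepsilon$ is sufficiently small in terms of all other parameters.

**Lemma 3.** *If step $j$ is regular and $\varepsilon$-small, then step $j+1$ is $2\varepsilon$-small.*

**Proof:** By (12) and convexity, $\phi_j\le-a\varepsilon$ at distance at least $2\varepsilon$. Also $|g_{j+1}-g_j|\le3\varepsilon^{3/2}$, so $f_{j+2}=0$ there. Projections are nonexpansive, so $\|d_{j+1}\|\le(1+3\alpha)\|d_j\|$. □

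**Lemma 4.** *For every $\eta>0$ there is $T_1$ with the following property. If steps $j-\lceil T_1/\varepsilon\rceil,\dots,j$ are regular and $\varepsilon$-small, then $\|u_j\|_1\le\eta\varepsilon$.*

**Proof:** Let $i$ be one of these steps. By (11) and (14), $|r_i|\le\varepsilon$ and $p_i+q_i\le2\varepsilon$. Define $\hat w$ to be 0 below $I$ and 1 above it. On $I$, obtain $\hat w$ by scaling down $w_i$ (if $r_i\ge0$) or $1-w_i$ (if $r_i<0$) until $r=0$. Then $\hat w$ is nondecreasing and minimax, and $|\hat w-w_i|\le4\varepsilon$ on $I$. So $\hat z=(v^*,\hat w)$ satisfies

$$\|z_i-\hat z\|^2\le\|u_i\|_1+p_i+q_i+16\varepsilon^2\le C\varepsilon.\tag{15}$$

In particular (12) holds for $\hat w$. Its gradient $\hat g$ vanishes at $x_1$ and $x_2$, so $|\hat g|\ge a^2s$ at distance $s$. Lemma 1, and the same computation for Red's cards outside $I$, give

$$\|u_l\|_1+p_l+q_l\le C\sqrt{D_l}\tag{16}$$

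for every $l$, where $D_l$ refers to $\hat z$.

At an $\varepsilon$-small step $l$, Blue's increment is supported in $U$, where $|g_l-\hat g|\le6\varepsilon$. So (7) and (14) give

$$\|z_{l+1}-\hat z\|^2\le\|z_l-\hat z\|^2-2\alpha D_{l+1}+C\varepsilon^{5/2}.\tag{17}$$

Take $i$ to be the first of the given steps and sum (17). By (15) and (16), some $i'\in(i,j]$ has

$$\|u_{i'}\|_1+p_{i'}+q_{i'}\le C\varepsilon(T_1^{-1/2}+\varepsilon^{1/4}).$$

Now construct $\hat z$ afresh from $i'$, and sum (17) from $i'$ to $j-1$. For $T_1\ge1$ this gives

$$\|u_j\|_1^2\le4\varepsilon\|u_j\|^2\le C\varepsilon^2\big(T_1^{-1/2}+\varepsilon^{1/4}+T_1\varepsilon^{1/2}\big).$$

Choose $T_1$ large and then $\varepsilon$ small. □

The next lemma measures the energy removed by the projection.

**Lemma 5.** *There is $T=T(a,\alpha)$ such that, if steps $n-\lceil T/\varepsilon\rceil,\dots,n$ are regular and $\varepsilon$-small, then step $n$ is $\varepsilon/4$-small.*

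**Proof:** We will choose $\delta\le1/16$ depending only on $a$ and $\alpha$. The constants $C$ do not depend on $\delta$. Put

$$N=\lceil1/\varepsilon\rceil,\qquad J=\{n-N,\dots,n-1\},\qquad B=\lceil5\delta^4/(\alpha a\varepsilon)\rceil,\qquad\tau=\delta\varepsilon.$$

By Lemmas 4 and 2, we can take $T$ so large that

$$\|u_j\|_1\le\delta^6\varepsilon\quad(n-N-B\le j\le n),\qquad D^w_{n-N}\le4\delta^{12}\varepsilon^2.\tag{18}$$

By monotonicity, $f_j(s)\le2\delta^5$ for $s\ge\tau/2$ at these times.

*Step 1: cards at distance at least $\tau$ are reset often.* Fix a flank and $n-N\le j\le n$. Suppose that $f_i(\tau)>0$ for all $i\in(j-B,j]$. Then the cards $\tau/2$ and $\tau$ are both unclipped for $B$ steps. Their difference grows by at least $B\alpha a\tau/2>2\delta^5$, which is impossible. Hence

$$f_i=0\text{ on }[\tau,a]\quad\text{for some }i\in(j-B,j].\tag{19}$$

It follows that $f_j$ is $2\alpha B$-Lipschitz on $[\tau,a]$.

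*Step 2: second differences are small in total.* Firm nonexpansiveness of the projection gives $K_{j+1}\le\langle d_{j+1},d_j+\alpha Ad_j\rangle$. By skew-symmetry this reads

$$K_{j+1}+\|d_{j+1}-d_j\|^2\le K_j+2\alpha\langle d_{j+1}-d_j,Ad_j\rangle.$$

For $j\in J$ the Blue components of $d_j$ and $d_{j+1}$ are supported in $U$. So the last term is at most $C\sqrt\varepsilon\,\|d_{j+1}-d_j\|\,\|d_j\|$. Therefore

$$K_{j+1}+\tfrac12\|d_{j+1}-d_j\|^2\le(1+C\varepsilon)K_j,\qquad\text{and so}\qquad\sum_{j\in J}\|d_{j+1}-d_j\|^2\le C\varepsilon^3.\tag{20}$$

*Step 3: impacts are rare.* Call $j\in J$ an *impact* if $f_{j+1}(s)\le f_j(s)-\tau$ for some $s\ge\tau$ on some flank. Then $f_j(s)\ge\tau$, and $\alpha\phi_j\le-\tau$ on $[s,a]$. As $|g_{j+1}-g_j|\le3\varepsilon^{3/2}$, also $\phi_{j+1}\le0$ there.

Since $f_j(a)=0$, Step 1 shows that the cards in $[s,a]$ with $\tau/2\le f_j\le\tau$ have measure at least $\tau/(4\alpha B)$. These cards have $f_{j+1}=f_{j+2}=0$. Thus $\|d_{j+1}-d_j\|^2\ge\tau^3/(16\alpha B)$. By (20), the number of impacts is at most $CB/\delta^3\le C\delta/\varepsilon$.

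*Step 4: both players move little.* By (14), each card of Blue moves by at most $4\alpha\varepsilon$ per step. For a card with $s\ge\tau$, the total decrease of $f_j(s)$ over $J$ is therefore at most $N\tau+C\delta\le C\delta$. Its total increase exceeds this by at most $2\delta^5$. The cards with $s<\tau$ have measure $4\tau$, and each has total variation at most $C$. Hence

$$\sum_{j\in J}\|v_{j+1}-v_j\|_1\le C\delta\varepsilon,\qquad\sum_{j\in J}\|v_{j+1}-v_j\|^2\le C\delta\varepsilon^2.\tag{21}$$

For Red, (5) gives

$$\alpha^{-1}\|w_{j+1}-w_j\|^2\le\langle h_j,w_{j+1}-w_j\rangle=D_j^w-D^w_{j+1}-\langle u_j,g_{j+1}-g_j\rangle.$$

After summation by parts, the sum of the right side over $J$ is at most

$$D^w_{n-N}+\langle u_{n-N},g_{n-N}\rangle-\langle u_n,g_n\rangle+\sum_{j\in J}\langle v_{j+1}-v_j,g_{j+1}\rangle.$$

By (14), (18) and (21), this is at most $C\delta\varepsilon^2$. So $\sum_{j\in J}K_j\le C\delta\varepsilon^2$, and some $j$ in the first half of $J$ has $K_j\le C\delta\varepsilon^3$. By (20),

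$$K_j\le C\delta\varepsilon^3\qquad(n-N/2\le j\le n).\tag{22}$$

*Step 5: the support shrinks.* Suppose that $\phi_j(\varepsilon/4)>0$ on some flank, with $j$ as in (22). Then $\phi_j\ge a\varepsilon/8$ on $[\varepsilon/16,\varepsilon/8]$. These cards have $f_j\le2\delta^5$ and are not clipped, so $K_j\ge\alpha^2a^2\varepsilon^3/1024$.

Choose $\delta$ so small that this contradicts (22), that (22) gives $K_n\le(\varepsilon/4)^3$, and that $B\le N/2$. Then $\phi_j\le0$ on $[\varepsilon/4,a]$ for $n-N/2\le j\le n$. By (19), $f_i$ vanishes on this interval for some $i\in(n-B,n]$, and it stays zero through time $n+1$. □

**Proof of Proposition 5:** Keep the start and $a$ fixed, and take $\varepsilon$ small. There is $k_1$ such that

$$\|w_j-w_\infty\|<a\varepsilon/6,\qquad K_j<\varepsilon^3\tag{23}$$

for all $j\ge k_1$. Then $\phi_j\le-a\varepsilon/2$ at distance at least $\varepsilon$, so $f_j$ vanishes there after $\lceil2/(\alpha a\varepsilon)\rceil$ further steps. By (13), $f_j$ is nonincreasing on the flanks after $\lceil(\Lambda+2\alpha k_1)/(\alpha a)\rceil$ steps from $k_1$. So the hypothesis of Lemma 5 holds for some $n=n_0$.

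This argument uses (23) only for $k_1\le j\le n_0$. By continuity it applies, with the same $w_\infty$ and $n_0$, to all starts in a neighborhood in $Z_\Lambda$ of the given one. Consider any such start.

Put $\varepsilon_i=4^{-i}\varepsilon$ and $n_i=n_{i-1}+\lceil T/\varepsilon_i\rceil$. As long as the steps remain regular, alternate use of Lemmas 5 and 3 shows that all steps from $n_0$ on are $\varepsilon_1$-small. Repeating the argument, all steps from $n_i$ on are $\varepsilon_{i+1}$-small. The total movement after $n_0$ is then at most

$$\sum_{i\ge1}\lceil T/\varepsilon_i\rceil\varepsilon_i^{3/2}\le C\sqrt\varepsilon\le a/4.$$

Together with (13), this shows that there is no first irregular step after $n_0$.

Since $n_i=O(4^i)$, step $k$ is $(C/k)$-small for all large $k$, uniformly on the neighborhood. The set $Z_\Lambda$ is compact by the Arzelà–Ascoli theorem, so one constant serves for all starts. We enlarge it to cover small $k$. This proves claim 1, and claim 2 follows from (6).

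Red's shortfall equals $\int(\phi_k)_++D^w_k$. The first term is $O(k^{-2})$ by (14). So is the second, by Lemma 2 with $\sigma$ a large multiple of $1/k$. □

**Proof of Proposition 6:** Here constants depend only on $\alpha$. We number the iterates from a sufficiently large index $k_0$; this shift does not affect the claim. Write $t_k=\alpha k$.

Let $w_{k_0}$ be 0 up to $x_1+1/t_{k_0}$, 1 from $x_2-1/t_{k_0}$, and linear between. For $|\sigma|\le1/k_0$ let

$$v_{k_0}(x)=\begin{cases}\operatorname{clip}\big(\tfrac12-3\sigma+2t_{k_0}(x_1-x)\big),&x\le2/5,\\ \operatorname{clip}\big(\tfrac12+\sigma+2t_{k_0}(x-x_2)\big),&x\ge2/5.\end{cases}$$

These starts lie in $Z_\Lambda$ for $\Lambda\ge2t_{k_0}$. Put

$$m_k=h_k(2/5)=3\int_0^{2/5}u_k-\int_{2/5}^1u_k,\qquad\mu=\sup_{k\ge k_0}k^{3/2}|m_k|.$$

We will show that $\mu>1/100$ whenever $\sigma\ne0$. Suppose instead that $\mu\le1/100$. As $m_{k_0}=-5\sigma/t_{k_0}$, we have $\mu>0$.

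*Step 1: equations on the flanks.* Extend the two inner flanks, those in $I$, to the card $2/5$, and the outer ones to the ends of $[0,1]$. Let $e_k=|w_k-w^\dagger|$. Let $\lambda$ be $-3$ and $3$ on the inner and outer flank of $x_1$, and $1$ and $-1$ on those of $x_2$. When $p_k=q_k=0$, (4) and (11) give

$$\phi_k(s)=\lambda r_k-2s+4\int_0^se_k.\tag{24}$$

On the inner flanks,

$$e_{k+1}(s)=\operatorname{clip}\Big(e_k(s)\pm\alpha m_k-4\alpha\int_s^{3/10}f_k\Big).\tag{25}$$

Define $S_{k_0}=\sigma$, $S_{k+1}=S_k+\alpha r_k$, and

$$Y_k(s)=4\alpha\sum_{k_0\le j<k}\int_0^se_j,\qquad X_k(s)=\tfrac12+\lambda S_k-2t_ks+Y_k(s),\qquad s_k^\pm=\frac{\frac12\pm k^{-1/5}}{2t_k}.$$

Both $s_k^+$ and $s_k^-$ decrease with $k$, and $X_{k+1}=X_k+\alpha\phi_k$ whenever (24) holds.

*Step 2: the shape of the strategies.* We prove the following by induction on $k$.

- (A) $p_k=q_k=0$, and $e_k=0$ on $[0,s_k^-]$.
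- (B) $f_k=(X_k)_+$ on $(0,s_k^+]$, and $f_k=0$ for $s\ge s_k^+$.
- (C) $|S_k|\le\mu k^{-1/2}$ and $|r_k|\le4\mu/t_k$.

All three hold at $k_0$. Assume that they hold at all times up to $j=k-1$.

For $s\le s_j^-$, (B) and (C) give

$$4\int_s^{3/10}f_j\ge(j^{-1/5}-3|S_j|)^2/t_j\ge|m_j|.$$

By (25), $e_k(s)=0$. Also $h_j(x_1)\le0\le h_j(x_2)$, so $p$ and $q$ remain zero. This proves (A).

Now let $s\le s_k^+$. Then $e_i(s)=0$ for $i=k_0$. By (A) the same holds for $i\le k-10k^{4/5}$, because $s_k^+\le s_i^-$ for such $i$. By (25), $e_i$ grows by at most $\alpha|m_i|$ per step. Moreover $e_i=0$ on $[0,s_k^-]$ for all $i\le k$, and $s_k^+-s_k^-\le Ck^{-6/5}$. Hence

$$e_i(s)\le C\mu k^{-7/10}\quad(i\le k),\qquad0\le Y_k(s)\le C\mu k^{-11/10}\qquad\text{for }s\le s_k^+.\tag{26}$$

The same bounds hold with any earlier time in place of $k$.

On $[0,s_j^-]$ we have $X_j>0$. On $[s_j^-,s_j^+]$, (24), (26) and (C) give $\phi_j\le12\mu/t_j-s<0$. The inequality $\phi_j<0$ extends to all larger $s$, by convexity on $I$ and by (24) outside. No card is clipped at $f=1$, since $X_j$ and $X_k$ are below $3/4$. So $f_k=(X_k)_+$ on $(0,s_j^+]$ and $f_k=0$ beyond. By (26), $X_k$ decreases on this interval. Also $X_k(s_k^+)<0$, because $|S_k|\le|S_j|+\alpha|r_j|\le Ck^{-1/2}$. This proves (B).

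By (B) and (26), the integral of $f_k$ over a flank is $(\frac12+\lambda S_k)^2/(4t_k)+O(\mu k^{-21/10})$. Combining the four flanks,

$$m_k=-5S_k/t_k+O(\mu k^{-21/10}).\tag{27}$$

This gives $|S_k|\le\mu k^{-1/2}$.

It remains to bound $r_k$. In a step $i<k$, a card in $I$ with $s\ge s_i^+$ moves by at most $\alpha|m_i|$. The other cards in $I$ have measure at most $C/i$, and move by at most $e_i+\alpha|m_i|\le C\mu i^{-7/10}$. So $|r_{i+1}-r_i|\le\mu i^{-3/2}$. With $\ell=\lceil\sqrt k\rceil$, it follows that $|r_k-r_i|\le2\mu/k$ for $\max(k_0,k-\ell)\le i<k$. If $k-\ell<k_0$, we compare $r_k$ with $r_{k_0}=0$. Otherwise we compare it with the mean of $r_{k-\ell},\dots,r_{k-1}$, whose modulus is $|S_k-S_{k-\ell}|/(\alpha\ell)\le3\mu/t_k$. In both cases (C) follows.

*Step 3: Red responds almost linearly.* Let $\omega_j=r_{j+1}-r_j-\frac35\alpha m_j$. Fix $k$; sums in this step run over $k\le j<4k$ unless marked otherwise. Let $\Omega$ be the oscillation of the partial sums of $\alpha m_j$ over this range, including the empty sum.

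The cards in $I$ with $s\le s_k^+$ have measure at most $C/k$. Each has total variation at most $e_k+2\alpha\sum|m_j|\le C\mu k^{-1/2}$. So they contribute at most $C\mu k^{-3/2}$ to $\sum|\omega_j|$.

The other cards in $I$ have $h_j=m_j$, and contribute only the amounts removed by clipping. Since $\alpha\sum_{j\ge k_0}|m_j|\le Ck_0^{-1/2}$, the choice of $w_{k_0}$ ensures that only cards with $s\le Ck_0^{-1/2}$ are ever clipped. In the present range of $j$, each is clipped at one end of $[0,1]$ at most, and so by a total of at most $\Omega$. Thus

$$\sum|\omega_j|\le C\mu k^{-3/2}+Ck_0^{-1/2}\Omega,\qquad\tfrac35\Omega\le8\mu/t_k+\sum|\omega_j|,$$

where the second inequality uses (C). For large $k_0$ these give $\sum|\omega_j|\le Ck_0^{-1/2}\mu/k$. With (27) we obtain

$$r_{j+1}=r_j-3\alpha S_j/t_j+\omega_j',\qquad\sum_{k\le j<4k}|\omega_j'|\le Ck_0^{-1/10}\mu/k.\tag{28}$$

*Step 4: the oscillation decays too slowly.* Put $\nu_j=\sqrt{3/t_j}$ and $\zeta_j=r_j+\mathrm i\nu_jS_j$. By (28),

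$$r_{j+1}+\mathrm i\nu_jS_{j+1}=(1+\mathrm i\alpha\nu_j)\zeta_j+\omega_j'.$$

Since $\nu_{j+1}/\nu_j=\sqrt{j/(j+1)}$, it follows that $\sqrt{j+1}\,|\zeta_{j+1}|\ge\sqrt j\,(|\zeta_j|-|\omega_j'|)$. Summing over $k\le j<4k$,

$$4k|\zeta_{4k}|\ge2k|\zeta_k|-Ck_0^{-1/10}\mu.$$

By (C), $\Gamma=\sup_kk|\zeta_k|$ is finite. Taking suprema gives $\Gamma\ge2\Gamma-Ck_0^{-1/10}\mu$, that is, $\Gamma\le Ck_0^{-1/10}\mu$. But (27) gives $\mu\le C\Gamma+Ck_0^{-3/5}\mu$. For large $k_0$ this contradicts $\mu>0$.

*Step 5: conclusion.* For each $\sigma\ne0$ there is therefore a time $k(\sigma)$ at which $|m_k|>k^{-3/2}/100$. For $\sigma=0$, induction with (24) and (25) shows that $w_k=w_{k_0}$, $f_k=(\frac12-2t_ks)_+$ and $m_k=0$ for all $k$. Each $m_k$ is continuous in $\sigma$, so $k(\sigma)\to\infty$ as $\sigma\to0$.

By Proposition 5, for all large $k$ and all these starts, $v_k=0$ on $[1/5,3/5]$, so $h_k=m_k$ there. Red holds Blue to at most $1/10$ with $w^\dagger$. He gains a further $|m_k|/5$ by moving his calling limit to either $1/5$ or $3/5$. So for small $\sigma$, Blue's shortfall at $k=k(\sigma)$ exceeds $k^{-3/2}/500$. □

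**Proof of Corollary 1:** Here $R=\sqrt2$ and $L=\|M\|$. At a solution, the margin of a card is at least $1/\sqrt2$ times the lead of its best action over the second best. Two given actions are within $\sqrt2s$ of each other with probability at most $2\sqrt2\varrho s$. So Blue is decisive with $\kappa=\sqrt2\,n(n-1)\varrho$. Red is decisive for the same reason, and Proposition 3 applies. □

## References

Abe, K., Sakamoto, M., Ariu, K., & Iwasaki, A. (2025). Asymmetric perturbation in solving bilinear saddle-point optimization. arXiv:2506.05747.

Abernethy, J., Lai, K. A., Levy, K. Y., & Wang, J.-K. (2018). Faster rates for convex-concave games. *Conference on Learning Theory*.

Bailey, J. P., & Piliouras, G. (2018). Multiplicative weights update in zero-sum games. *ACM Conference on Economics and Computation*.

Cai, Y., Oikonomou, A., & Zheng, W. (2022). Finite-time last-iterate convergence for learning in multi-player games. *Advances in Neural Information Processing Systems*.

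Cai, Y., & Zheng, W. (2023). Doubly optimal no-regret learning in monotone games. arXiv:2301.13120.

Cai, Y., & Zheng, W. (2026). Last-iterate convergence of anchored gradient descent. arXiv:2604.12235.

Chambolle, A., & Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision, 40*, 120–145.

Crawford, V. P. (1974). Learning the optimal strategy in a zero-sum game. *Econometrica, 42*, 885–891.

Dahl, F. A. (2002). The lagging anchor algorithm: Reinforcement learning in two-player zero-sum games with imperfect information. *Machine Learning, 49*, 5–37.

Deckelnick, K., & Hinze, M. (2012). A note on the approximation of elliptic control problems with bang-bang controls. *Computational Optimization and Applications, 51*, 931–939.

Du, S. S., & Hu, W. (2019). Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity. *International Conference on Artificial Intelligence and Statistics*.

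Ely, J. C., & Sandholm, W. H. (2005). Evolution in Bayesian games I: Theory. *Games and Economic Behavior, 53*, 83–109.

Fudenberg, D., & Kreps, D. M. (1993). Learning mixed equilibria. *Games and Economic Behavior, 5*, 320–367.

Golowich, N., Pattathil, S., & Daskalakis, C. (2020). Tight last-iterate convergence rates for no-regret learning in multi-player games. arXiv:2010.13724.

Goykhman, M. (2018). On self-play computation of equilibrium in poker. arXiv:1805.09282.

Harsanyi, J. C. (1973). Games with randomly disturbed payoffs. *International Journal of Game Theory, 2*, 1–23.

Hofbauer, J., & Sandholm, W. H. (2002). On the global convergence of stochastic fictitious play. *Econometrica, 70*, 2265–2294.

Mammen, E., & Tsybakov, A. B. (1999). Smooth discrimination analysis. *Annals of Statistics, 27*, 1808–1829.

Nan, T., Iyengar, G., Kroer, C., & Das Gupta, S. (2026). AltGDA achieves global O(1/T) ergodic convergence in matrix games. arXiv:2609.32995.

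Opial, Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society, 73*, 591–597.

Preininger, J., & Vuong, P. T. (2018). On the convergence of the gradient projection method for optimal control problems with bang-bang solutions. *Computational Optimization and Applications, 70*, 221–238.

Schulze, T. P. (2023). A generalized extensive-form fictitious play algorithm. arXiv:2310.09658.

Selten, R. (1991). Anticipatory learning in two-person games. In R. Selten (Ed.), *Game equilibrium models I*. Berlin: Springer-Verlag.

von Neumann, J., & Morgenstern, O. (1953). *Theory of games and economic behavior*, 3rd ed. Princeton: Princeton University Press.

Wei, C.-Y., Lee, C.-W., Zhang, M., & Luo, H. (2021). Linear last-iterate convergence in constrained saddle-point optimization. *International Conference on Learning Representations*.

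Zheng, T., Loizou, N., You, P., & Mallada, E. (2024). Dissipative gradient descent ascent method: A control theory inspired algorithm for min-max optimization. arXiv:2403.09090.
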